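# Rerooting Graphical Models: All Possible Sherali-Adams Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary graphical model on $n$ variables belongs to a class of $n+1$ rerooted models, which share their MAP score but may have different LP bounds. Rowland and Weller [6] proved that $\mathbb L_3$ is the only Sherali-Adams relaxation unaffected by rerooting. For each $r\ne3$ they gave a model, with potentials of order $r$ or $r-1$, for which $\mathbb L_r$ is loose at one root and tight at the others. Here we determine exactly which vectors of $n+1$ integrality gaps can occur. For every $r\ge2$ other than 3 and every $n\ge r+1$, *all* nonnegative vectors occur, with potentials of order at most four. Pairwise potentials suffice if $r$ is even or $n\ge2r+1$. We also show that the exception at $r=3$ disappears when the labels form any finite group with more than two elements.

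## 1 Introduction

Linear programming relaxations are a standard way to bound the score of a most probable (MAP) configuration of a graphical model. The Sherali-Adams relaxation $\mathbb L_r$ [7] replaces a global distribution by consistent distributions on sets of $r$ variables. The amount by which its optimum exceeds the MAP score is its *gap*.

Rerooting was introduced for binary pairwise models by Weller [8], and extended to higher orders by Rowland and Weller [6]. It turns a model $M=M_0$ into equivalent models $M_1,\dots,M_n$. Applying $\mathbb L_r$ to each gives a vector of gaps $(g_0,\dots,g_n)$, which we call the *gap profile*. For $r=3$ the profile is constant. The main theorem of [6] shows that this fails at every other level, by exhibiting a profile $(t,0,\dots,0)$ with $t>0$.

Two questions remain. First, does some weaker relation hold between the gaps at different roots? Second, is the failure caused by potentials whose order grows with $r$? We answer both in the negative. Our contributions are as follows:

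- In §3-§4, we construct three families of models and compute their gaps exactly at every root, including every variable added by the construction.
- In §5.1, we classify gap profiles for all $r$ and $n$. If $r\ne3$ and $n\ge r+1$, nonnegativity is the only constraint, even for potentials of order at most four (Theorem 10). The bound on $n$ is optimal, since $\mathbb L_r$ is exact on $r$ variables.
- In Theorem 11, we obtain every profile with *pairwise* models, for $n\ge r+1$ if $r$ is even and for $n\ge 2r+1$ if $r\ge5$ is odd. As a corollary, for complete pairwise models on at least $r+2$ variables, we answer the question in [6, §6.1] of which inclusions between rooted and unrooted polytopes are strict.
- In §5.2, we allow labels in any nontrivial finite group. Binary labels with $r=3$ give the only relaxation whose value never depends on the root.

### 1.1 Background and relation to earlier work

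The invariance of $\mathbb L_3$ for pairwise models [8, Theorem 3] rests on its identification with the semimetric polytope [2]. As recounted in [6], this suggested that higher levels might also be invariant, which would have simplified the study of tightness in [5]. The counterexamples of [6, Theorem 21] have order $r$ for even $r$, and $r-1$ for odd $r$. For $r\ge4$ they therefore leave open the original pairwise setting. They also allow the possibility that, for each fixed order, all sufficiently high levels are invariant. We know of no later work on these questions.

Several of our ingredients are known. We use the symmetrized description of $\mathbb L_r$ from [6, Theorem 17]. The even-level construction combines odd clique inequalities of the cut polytope [1; 2], whose use for hierarchy lower bounds is familiar from Laurent [4]. The pseudomarginals in Lemma 4 extend those in the proof of [6, Theorem 21], and are closely related to the Sherali-Adams analysis of stable sets in a clique [3]. Exact penalties (Lemma 3) are standard.

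What is new is the simultaneous, independent control of all roots. The hardest case is that of pairwise models at odd levels. The usual reductions to pairwise form do not settle it: their auxiliary variables can change the strength of $\mathbb L_r$, and each of them is a further root whose gap must be controlled.

## 2 Graphical models and rerooting

Let $M$ be a model on $\{0,1\}^V$, where $V=\{1,\dots,n\}$, and put $W=V\cup\{0\}$. Write $\bar x$ for $x$ with all coordinates flipped. We describe the uprooted model by its *energy* $f:\{0,1\}^W\to\mathbb R$, where
$$f(0,x_V)=f(1,\bar x_V)=-\operatorname{score}(x_V).$$
The rerooted model $M_i$ has score $-f$ restricted to $x_i=0$. Every flip-invariant function $f$ arises in this way, and every $M_i$ has MAP score $-\min f$.

In the spins $\sigma_j=(-1)^{x_j}$, the energy is a multilinear polynomial whose monomials have even degree. We call its degree the *order* of the model. Order at most two means that $M$ and all its rerootings are pairwise. In particular, **a flip-invariant function of three variables is pairwise**.

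To compare $\mathbb L_r$ across roots, each $M_i$ must be expressible with potentials on at most $r$ variables. For $n\ge r+1$, this holds exactly when $f$ has order at most $r$. Indeed, clamping lowers the degree of a monomial by at most one, and a monomial of degree $r+1$ omits some root. We call such an energy *$r$-admissible*. Throughout, $r\ge2$.

## 3 Sherali-Adams relaxations and gap profiles

**Definition 1 (Rooted pseudomarginals).** For a root $i\in W$, a *cluster* is a set $U\subseteq W$ with $|U\cup\{i\}|\le r+1$. The polytope $\mathcal Q_r^i$ consists of all families $\mu=(\mu_U)$ of flip-invariant probability distributions on the clusters that agree on intersections.

Every set of at most $r$ variables is a cluster, whatever the root. We write $\Pr$ for the probability of an event within a cluster, and $\mu[f]$ for the expectation of $f$, extended linearly to sums of functions on clusters. A relation that holds almost surely (a.s.) in one cluster does so in every cluster containing its variables.

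Conditioning on $x_i=0$ identifies $\mathcal Q_r^i$ with the consistent families on sets of at most $r$ variables of $M_i$, and preserves expected score [6, Theorem 17]. Hence the following quantity is the gap of $\mathbb L_r$ for $M_i$.

**Definition 2 (Gap profile).** The level-$r$ gap profile of an $r$-admissible energy $f$ is the vector with entries
$$g_i(f)=\min_x f(x)-\min_{\mu\in\mathcal Q_r^i}\mu[f]\ \ge0,\qquad i\in W.$$

We use three tools, proved in the Appendix §7.1. A *penalty* is a function $P$ that vanishes somewhere and is a sum of nonnegative flip-invariant functions, each of at most $r$ variables. If $\mu[P]=0$, then each summand vanishes a.s.

**Lemma 3 (Exact penalties).** *Let $h$ be $r$-admissible and let $P$ be a penalty. For all sufficiently large $K$ and every root $i$,*
$$\min_x(h+KP)=\min_{P(x)=0}h(x),\qquad \min_{\mu\in\mathcal Q_r^i}\mu[h+KP]=\min_{\mu\in\mathcal Q_r^i,\ \mu[P]=0}\mu[h].$$

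**Lemma 4 (Signed mixtures).** *Let $m\ge r$, and let $x^1,\dots,x^m$ be configurations whose supports are pairwise disjoint and avoid $i$. There is $\mu\in\mathcal Q_r^i$ such that every $r$-admissible $f$ satisfies*
$$\mu[f]=\frac1r\Big(\sum_{k=1}^m f(x^k)-(m-r)f(\mathbf 0)\Big).$$

**Lemma 5 (Adding a variable).** *Let $f$ have profile $g$, and let $\min g\le\theta\le\max g$. For a new variable $u$, there are $a\in W$ and $\lambda\ge0$ such that $f+\lambda\mathbb 1[x_u\ne x_a]$ has gap $g_i$ at each $i\in W$, and gap $\theta$ at $u$.*

Thus, to realize a vector as a profile, it suffices to realize a subvector containing a smallest and a largest entry. The added potentials are pairwise.

## 4 Models with prescribed gaps

Proofs for this section are in the Appendix §7.2.

### 4.1 Even levels

At even levels there is a closed formula.

**Proposition 6 (Sums of clique inequalities).** *Let $r$ be even, $|W|=r+2$ and $g\in[0,\infty)^W$. The following pairwise energy has profile $g$:*
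$$f=\frac{r-1}{2r}\sum_{j\in W}g_j\Big[\Big(\sum_{k\ne j}\sigma_k\Big)^2-1\Big].$$

The bracketed terms are nonnegative because $r+1$ is odd. Odd levels need a different idea.

### 4.2 One star

In a set of at least three variables, call $j$ the *odd one out* if the other variables agree and $x_j$ differs from them. For each $j\in W$, fix a triple containing $j$, and let $D_j$ indicate that $j$ is the odd one out in that triple. Each $D_j$ is pairwise. Define
$$P_4=\#\{\text{4-sets of variables in which no three values agree}\},\qquad P_2=\sum_{1\le j<k\le n}\mathbb 1[x_j=x_k\ne x_0].$$
These have orders four and two respectively.

**Proposition 7 (Gaps of a star).** *Let $r\ge4$, $|W|\ge r+2$ and $c\in[0,\infty)^W$. For large $K$, the energy $-\sum_jc_jD_j+KP_4$ has gaps*
$$g_i=\max\Big\{0,\ \frac1r\sum_{j\ne i}c_j-\max_jc_j\Big\}.\tag{1}$$
*If $r\ge5$ and $c_0=0$, the same holds with $P_2$ in place of $P_4$.*

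The pairwise version allows at most one *leaf* $x_j$ to differ from the *center* $x_0$. It will let us prescribe the gaps at the leaves, but these then determine the gap at the center.

### 4.3 Two interlocked stars

To remove this dependence, we use two stars and make the center of each a leaf of the other. Their analysis needs an inequality that remains valid when the center does not fit in the cluster.

**Lemma 8 (Omitting the center).** *Let $r\ge5$, $\mu\in\mathcal Q_r^i$ and $p\in W$. Let $O,S\subseteq W\setminus\{p\}$ be disjoint, with $|O|\ge3$, $|S\cup\{i\}|\le3$, and $O\cup S$ a cluster. Suppose that for all $o\in O$ and $w\in(O\cup S)\setminus\{o\}$, a.s. at most one of $x_o,x_w$ differs from $x_p$. Then*
$$\Pr[x_w=x_p\text{ for all }w\in S]\ \ge\ \sum_{o\in O}\Pr[x_o\ne x_p].$$

Let $|W|=2r+2$ and $g\in[0,\infty)^W$. Name the variables $p,q,a_1,\dots,a_r,b_1,\dots,b_r$ so that
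$$g_p\ge g_{b_1}\ge\dots\ge g_{b_r},\qquad g_q\ge g_{a_1}\ge\dots\ge g_{a_r}.$$
Up to flipping, a configuration is described by the bits
$$s=x_p\oplus x_q,\qquad u_j=x_{a_j}\oplus x_p,\qquad v_j=x_{b_j}\oplus x_q.$$
Let $\Omega$ be the set of configurations in Table 1, where $e_j$ is a unit vector.

| $\omega$ | $(s,u,v)$ | $I_\omega$ | $\omega$ | $(s,u,v)$ | $I_\omega$ |
|---|---|---|---|---|---|
| $\alpha_0$ | $(0,0,0)$ | $(1-s)(1-\sum_k u_k)$ | $\beta_0$ | $(1,0,0)$ | $s(1-\sum_k v_k)$ |
| $\alpha_j$ | $(0,e_j,0)$ | $(1-s)u_j$ | $\beta_j$ | $(1,0,e_j)$ | $sv_j$ |
| $\alpha_2$ | $(0,e_2,0)$ | $(1-s)(u_2-v_1)$ | $\beta_2$ | $(1,0,e_2)$ | $s(v_2-u_1)$ |
| $\alpha_*$ | $(0,e_2,e_1)$ | $(1-s)v_1$ | $\beta_*$ | $(1,e_1,e_2)$ | $su_1$ |

Table 1: The configurations in $\Omega$ and their indicators on $\Omega$. Here $1\le j\le r$ and $j\ne2$.

Each product $su_k$ or $sv_k$ depends on three variables, so every $I_\omega$ is pairwise. We have $I_\omega(\omega')=\mathbb 1[\omega=\omega']$ for $\omega'\in\Omega$, and $\sum_\omega I_\omega=1$ identically.

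Let $P_\Omega(x)$ count the triples of variables on which $x$ agrees with no member of $\Omega$, even after flipping. This is a pairwise penalty. For $1\le j\le r$, assign costs
$$
\begin{aligned}
c(\alpha_j)&=L-rg_{a_j}, & c(\beta_j)&=L-rg_{b_j},\\
c(\alpha_*)&=c(\alpha_2)-r(g_p-g_{b_1}),\qquad & c(\beta_*)&=c(\beta_2)-r(g_q-g_{a_1}),
\end{aligned}
$$
where $L$ is chosen so that the least of these $2r+2$ numbers is zero. In particular $L\ge0$. Finally, put
$$c(\alpha_0)=L+\sum_{j=1}^rc(\alpha_j),\qquad c(\beta_0)=L+\sum_{j=1}^rc(\beta_j).$$

**Proposition 9 (Gaps of interlocked stars).** *For $r\ge5$ and large $K$, the pairwise energy $\sum_{\omega\in\Omega}c(\omega)I_\omega+KP_\Omega$ has profile $g$.*

At the roots $p,b_1,\dots,b_r$, we shall show that only $I_{\alpha_0}$ can have negative expectation. This negative mass must be offset in $r+1$ directions, and the cheapest way to do so depends on the root. The points $\alpha_*$ and $\beta_*$ give the two centers their own degrees of freedom.

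## 5 The impact of rerooting on Sherali-Adams bounds

Proofs for this section are in the Appendix §7.3.

### 5.1 Away from $\mathbb L_3$, every gap profile occurs

**Theorem 10 (Classification of gap profiles).** *Let $r\ge2$ and $n\ge r+1$. The set of level-$r$ gap profiles of $r$-admissible models on $n$ binary variables is*
$$\{(t,\dots,t):t\ge0\}\quad\text{if }r=3,\qquad\qquad[0,\infty)^{n+1}\quad\text{if }r\ne3.$$
*Each of these profiles is attained by a model of order at most four.*

The restriction to constant profiles at $r=3$ is the known invariance result [6; 8]. At every other level, any subset of the roots can be exactly the set at which $\mathbb L_r$ is tight, and the remaining roots can be ranked in any order. Pairwise models already show this behavior.

**Theorem 11 (Pairwise models).** *Let $r\ge2$ with $r\ne3$, and consider binary pairwise models on $n$ variables.*

1. *If $r$ is even and $n\ge r+1$, or $r$ is odd and $n\ge2r+1$, every vector in $[0,\infty)^{n+1}$ is a gap profile.*
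2. *For every $n\ge r+2$, the gaps $g_1,\dots,g_n$ of $M_1,\dots,M_n$ can be any nonnegative numbers.*
3. *For every $n\ge r+1$, the profile $(1,0,\dots,0)$ occurs.*

Following [6], let $\widetilde{\mathbb L}^i_{r+1}$ be the projection of $\mathcal Q_r^i$ onto all pair marginals. Let $\widetilde{\mathbb L}_k$ be the same projection of the consistent flip-invariant families on all sets of at most $k$ variables. These are the uprooted polytopes for complete pairwise models.

**Corollary 12 (Strict inclusions).** *Let $r\ge2$ and $n\ge r+2$. In the chain*
$$\widetilde{\mathbb L}^0_{r+2}\subseteq\widetilde{\mathbb L}_{r+1}\subseteq\widetilde{\mathbb L}^0_{r+1},$$
*the first inclusion is an equality exactly when $r=2$, and the second exactly when $r=3$.*

### 5.2 The exception requires binary labels

Suppose that the labels form a finite group $\Gamma$. Uprooting extends by setting
$$f(x_0,x_V)=-\operatorname{score}(x_0^{-1}x_1,\dots,x_0^{-1}x_n),$$
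and $M_i$ is obtained by clamping $x_i$ to the identity. Invariance under simultaneous left multiplication replaces flip-invariance in Definitions 1 and 2. An energy is $r$-admissible if it is a sum of invariant functions of at most $r$ variables each.

**Theorem 13 (Larger label sets).** *Let $|\Gamma|\ge3$ and $n\ge r+1$. If $r\ge3$, every vector in $[0,\infty)^{n+1}$ is the level-$r$ profile of an $r$-admissible energy. If $r=2$, the profile $(1,0,\dots,0)$ occurs.*

Hence, among all nontrivial finite groups and all $r\ge2$, the value of $\mathbb L_r$ is always independent of the root if and only if $|\Gamma|=2$ and $r=3$.

## 6 Conclusion

At a fixed Sherali-Adams level, the gaps of the rerootings of a binary model are either all forced to be equal, at $r=3$, or can be chosen independently. This holds for potentials of order at most four as soon as the relaxation can be loose, and for pairwise potentials once $n\ge2r+1$.

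Two matters remain open. For odd $r\ge5$ and $r+1\le n\le2r$, we have not determined whether pairwise models attain every profile; parts 2 and 3 of Theorem 11 give what we can prove there. Also, the odd-level constructions use large penalties, so they do not show how much the gaps can differ relative to the total weight of the potentials.

## References

[1] F. Barahona and A. R. Mahjoub. On the cut polytope. *Mathematical Programming*, 36(2):157–173, 1986.

[2] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[3] M. Laurent. A comparison of the Sherali-Adams, Lovász-Schrijver, and Lasserre relaxations for 0-1 programming. *Mathematics of Operations Research*, 28(3):470–496, 2003.

[4] M. Laurent. Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. *Mathematics of Operations Research*, 28(4):871–883, 2003.

[5] M. Rowland, A. Pacchiano, and A. Weller. Conditions beyond treewidth for tightness of higher-order LP relaxations. In *AISTATS*, 2017.

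[6] M. Rowland and A. Weller. Uprooting and rerooting higher-order graphical models. In *NIPS*, 2017.

[7] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3):411–430, 1990.

[8] A. Weller. Uprooting and rerooting graphical models. In *ICML*, 2016.

# APPENDIX

## 7 Proofs

### 7.1 Proofs for §3: Gap profiles

**Proof of Lemma 3.** The linear function $\mu[P]$ is nonnegative on $\mathcal Q_r^i$, and vanishes on a nonempty face. At each of the finitely many vertices outside that face, $\mu[h+KP]\to\infty$ as $K\to\infty$. So for large $K$ the minimum is attained on the face. The same argument applies to the finite set of configurations. ∎

**Proof of Lemma 4.** The signed measure
$$\nu=\frac1r\Big(\sum_k\delta_{x^k}-(m-r)\delta_{\mathbf 0}\Big)$$
has total mass one. A cluster has at most $r$ elements other than $i$, so it misses the supports of at least $m-r$ of the $x^k$. These configurations cancel the negative term in the marginal on that cluster. The cluster marginals of $\nu$ are therefore consistent probability distributions. Averaging each with its flip gives $\mu$. ∎

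**Proof of Lemma 5.** We first describe how to copy variables. Let $\pi:W_1\to W_2$ be any map, and let $\mu$ be a point of $\mathcal Q_r^{\pi(i)}$ on $W_2$. Give each cluster $U\subseteq W_1$ for the root $i$ the law of $(x_{\pi(w)})_{w\in U}$. Since $\pi(U)$ is a cluster for $\pi(i)$, this defines a point of $\mathcal Q_r^i$ on $W_1$, the *pullback* of $\mu$.

Choose $a,b\in W$ with $g_a\le\theta\le g_b$, and put $f_\lambda=f+\lambda\mathbb 1[x_u\ne x_a]$. Then $\min f_\lambda=\min f$. At a root $i\in W$, restricting to $W$ shows that the relaxed minimum does not decrease. Pulling back along $u\mapsto a$ shows that it does not increase. So the gap at $i$ is still $g_i$.

The gap at $u$ is continuous in $\lambda$. At $\lambda=0$ it is at least $g_b$, by pulling back an optimal point of $\mathcal Q_r^b$ along $u\mapsto b$.

For large $\lambda$, Lemma 3 gives an optimal $\mu\in\mathcal Q_r^u$ with $x_u=x_a$ a.s. Pull it back to $W$ along the map that sends $a$ to $u$ and fixes the other variables. The result lies in $\mathcal Q_r^a$. It gives $f$ the same expectation, because the scope of each monomial of $f$, together with $u$, is a cluster for $u$. So for large $\lambda$ the gap at $u$ is at most $g_a$. The intermediate value theorem completes the proof. ∎

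### 7.2 Proofs for §4: Models with prescribed gaps

**Proof of Proposition 6.** Write $f_j=(\sum_{k\ne j}\sigma_k)^2-1\ge0$. All the $f_j$ vanish when $\sum_{k\in W}\sigma_k=0$, so $\min f=0$.

Let $\mu\in\mathcal Q_r^i$. For $j\ne i$, the set $W\setminus\{j\}$ is a cluster, so $\mu[f_j]\ge0$. With $R=\sum_{k\ne i}\sigma_k$, we have
$$\sum_{j\ne i}(R-\sigma_j)^2=(r-1)R^2+r+1=(r-1)f_i+2r.\tag{2}$$
Each square on the left depends on $r$ variables. Hence $\mu[f_i]\ge-2r/(r-1)$, and $\mu[f]\ge-g_i$.

For equality, give each $r$-subset of $W\setminus\{i\}$ the uniform distribution on spin vectors with sum zero, and let $\sigma_i$ be uniform and independent. These laws are flip-invariant, and they are consistent by exchangeability. For $j\ne i$, we have $R-\sigma_j=0$ a.s., and so $f_j=\sigma_i^2-1=0$ a.s. By (2), $\mu[f]=-g_i$. ∎

**Proof of Proposition 7.** If every 4-subset of a set of at least four variables contains three equal values, then all but at most one of the variables agree. Indeed, take three equal values. If two other variables differed from that value, they and two of the three would form a 4-set with no three values equal.

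It follows that at most one $D_j$ is nonzero when $P_4(x)=0$. Since $D_j(e_k)=\mathbb 1[j=k]$, the maximum of $\sum_jc_jD_j$ over these configurations is $\max_jc_j$. By Lemma 3, it remains to show that its maximum expectation over $\mu\in\mathcal Q_r^i$ with $\mu[P_4]=0$ is
$$z=\max\Big\{\max_jc_j,\ \frac1r\sum_{j\ne i}c_j\Big\}.$$
The first value is attained at some $e_j$. The second is attained by applying Lemma 4 to $(e_j)_{j\ne i}$.

For the upper bound, take any such $\mu$. On each cluster $U$ with $|U|\ge3$, a.s. the configuration is constant or has a unique odd one out. If $j\in T\subseteq U$ and $|T|=3$, then a.s. $j$ is the odd one out in $U$ exactly when it is so in $T$.

Any two triples containing $j$ are linked by a sequence of triples containing $j$, in which consecutive triples lie in a common 4-set containing $i$. To see this, first exchange an element for $i$ if necessary, and then exchange the remaining elements one at a time. Thus $j$ is the odd one out with the same probability $w_j=\mu[D_j]$ in every cluster of size at least three that contains it. In particular,
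$$w_j\ge0,\qquad w_i+\sum_{j\in T}w_j\le1\quad\text{for all }T\subseteq W\setminus\{i\}\text{ with }|T|=r.$$
Let $T$ index the $r$ largest $w_j$ with $j\ne i$. Since $0\le c_j\le z$ and $\sum_{j\ne i}c_j\le rz$,
$$\sum_jc_jw_j\le zw_i+z\sum_{j\in T}w_j\le z.$$
This proves (1).

Now let $r\ge5$ and $c_0=0$. If $\mu[P_2]=0$, then $\mu[P_4]=0$: any 4-set together with variable $0$ is a cluster, and in it a.s. at most one variable differs from $x_0$. Likewise $P_2(x)=0$ implies $P_4(x)=0$. So both upper bounds persist. They are attained as before with $e_0$ omitted, which leaves at least $r$ configurations in Lemma 4. ∎

**Proof of Lemma 8.** We replace the events in the statement by disjoint events on $U=O\cup S$. Every set of five variables is a cluster.

For $o\in O$, choose distinct $o',o''\in O\setminus\{o\}$, and let $C_o=\{x_o\ne x_{o'}=x_{o''}\}$. In the cluster $\{p,o,o',o''\}$, this event a.s. coincides with $\{x_o\ne x_p\}$. For any other $w\in U$, the cluster $\{p,o,o',o'',w\}$ shows that $C_o$ a.s. implies $x_w=x_{o'}$. This implication does not involve $p$, so it also holds under $\mu_U$. Thus on $C_o$, a.s. $o$ is the odd one out in $U$.

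Fix distinct $o_1,o_2\in O$, and let
$$C=\{x_{o_1}=x_{o_2}\ne x_w\text{ for some }w\in S\}.$$
The set $\{p,o_1,o_2\}\cup S$ is a cluster, since together with $i$ it has at most six elements. In this cluster, a.s. $x_{o_1}=x_{o_2}$ forces both to equal $x_p$, and so does $x_w\ne x_p$ for any $w\in S$. Hence
$$\Pr[C]=1-\Pr[x_w=x_p\text{ for all }w\in S].$$

The event $C$ cannot occur when an element of $O$ is the odd one out in $U$. So $C$ and the events $C_o$ are a.s. pairwise disjoint under $\mu_U$, and their probabilities sum to at most one. ∎

**Proof of Proposition 9.** Put $h=\sum_\omega c(\omega)I_\omega$. By Lemma 3, we need only consider $\mu\in\mathcal Q_r^i$ with $\mu[P_\Omega]=0$. Write
$$m(\omega)=\mu[I_\omega],\qquad t=-m(\alpha_0),$$
so that $\sum_\omega m(\omega)=1$.

The substitution
$$(x_p,x_q,x_{a_j},x_{b_j})\mapsto(x_q,\bar x_p,x_{b_j},\bar x_{a_j})$$
sends $(s,u,v)$ to $(1-s,v,u)$. It exchanges the $\alpha$'s with the $\beta$'s and preserves $P_\Omega$. It also exchanges the roots $p\leftrightarrow q$ and $a_j\leftrightarrow b_j$. The costs are defined symmetrically, so it suffices to compute the gaps at $p,b_1,\dots,b_r$.

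*Step 1: local relations.* Each relation below holds on $\Omega$, is flip-invariant, and involves only three of the variables $x_w$. It therefore holds a.s.

- (R1) $u_ju_k=v_jv_k=0$ for $j\ne k$.
- (R2) $su_k=0$ for $k\ge2$.
- (R3) $u_k(s\oplus v_j)=0$ for $k\ge3$ and all $j$.
- (R4) $v_1=1$ implies $s\oplus u_2=1$, and $u_1=1$ implies $s\oplus v_2=0$.

Here we use $s\oplus v_j=x_p\oplus x_{b_j}$ and $s\oplus u_2=x_q\oplus x_{a_2}$. By (R1) and (R2),
$$-t=\Pr[s=u_1=0]-\sum_{k\ge2}\Pr[u_k=1]=\Pr[s=u_1=u_2=0]-\sum_{k\ge3}\Pr[u_k=1].\tag{3}$$
Also $\Pr[u_2=1]=m(\alpha_2)+m(\alpha_*)$, and $\Pr[u_k=1]=m(\alpha_k)$ for $k\ge3$.

Let $A_2=\{a_2,\dots,a_r\}$ and $A_3=\{a_3,\dots,a_r\}$. We shall apply Lemma 8 with center $p$. By (R1)-(R3), its almost-sure hypothesis holds whenever $O\subseteq A_3$, and also whenever $O\subseteq A_2$ and $S\subseteq\{q,a_1\}$. In each application below, $|O|\ge r-2\ge3$ and $|S\cup\{i\}|\le3$. Moreover, $O\cup S$ either has $r$ elements, or has $r+1$ elements and contains the root.

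*Step 2: signs.* By (R4), $I_{\alpha_2}$ and $I_{\beta_2}$ are a.s. nonnegative. Hence $m(\omega)\ge0$ for all $\omega\notin\{\alpha_0,\beta_0\}$, at every root.

If $i\in\{q,a_1,\dots,a_r\}$, then Lemma 8 with $(O,S)=(A_2,\{q,a_1\})$ and (3) give $m(\alpha_0)\ge0$. By symmetry, $m(\beta_0)\ge0$ if $i\in\{p,b_1,\dots,b_r\}$.

A configuration $x$ with $P_\Omega(x)=0$, averaged with its flip, gives a feasible $\mu$ at every root. So all $I_\omega(x)\ge0$, and $h(x)\ge0$. Some member of $\Omega$ has cost zero. The true minimum energy is therefore zero.

*Step 3: bounds at every root.* Lemma 8 and (3) give the following inequalities. The last row uses $\sum_{j=0}^rI_{\beta_j}=s(1-u_1)$.

| $O$ | $S$ | Conclusion |
|---|---|---|
| $A_2$ | $\{q\}$ | $m(\alpha_1)\ge t$ |
| $A_3$ | $\{q,a_1\}$ | $m(\alpha_2)+m(\alpha_*)\ge t$ |
| $A_2\setminus\{a_k\}$, $k\ge3$ | $\{q,a_1\}$ | $m(\alpha_k)\ge t$ |
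| $A_2$ | $\{a_1\}$ | $\sum_{j=0}^rm(\beta_j)\ge t$ |

Adding these $r+1$ inequalities and using $m(\beta_*)\ge0$, we obtain
$$1=\sum_\omega m(\omega)\ge-t+(r+1)t=rt.\tag{4}$$

*Step 4: stronger bounds at the root $b_j$.* We claim that if $i=b_j$, then
$$m(\beta_j)\ge t\qquad\text{and}\qquad m(\alpha_2)\ge t.\tag{5}$$

For the first inequality, take $O=A_3$ and $S=\{a_1,a_2,b_j\}$. If all variables in $S$ equal $x_p$, then $u_1=u_2=0$ and $v_j=s$. If in addition $s=1$, then $I_{\beta_j}=1$. Working in the cluster $\{p,q\}\cup S$, where $I_{\beta_j}\ge0$ a.s., we deduce from Lemma 8 that
$$\sum_{k\ge3}\Pr[u_k=1]\le\Pr[s=u_1=u_2=0]+m(\beta_j).$$
By (3), $m(\beta_j)\ge t$.

For the second, take $O=A_3$, with $S=\{a_1,b_1,b_j\}$ if $j\ne1$ and $S=\{a_1,b_1,q\}$ if $j=1$. In the cluster $\{p,q\}\cup S$, suppose that all variables in $S$ equal $x_p$. Then a.s. $s=0$. This is immediate for $j=1$; for $j\ne1$, the alternative $s=1$ would give $v_1=v_j=1$, contrary to (R1). So $s=u_1=v_1=0$, and Lemma 8 yields
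$$\sum_{k\ge3}\Pr[u_k=1]\le\Pr[s=u_1=v_1=0]\le\Pr[s=u_1=u_2=0]+m(\alpha_2).$$
The last step takes place in the cluster $\{p,q,a_1,a_2,b_1\}$, where $I_{\alpha_2}\ge0$ a.s., and $I_{\alpha_2}=1$ if $s=v_1=0$ and $u_2=1$. Together with (3), this proves (5).

*Step 5: the relaxed minimum.* Let $i\in\{p,b_1,\dots,b_r\}$. All costs are nonnegative, and by Step 2 only $m(\alpha_0)$ can be negative. If $t\le0$, then $\mu[h]\ge0\ge-g_i$. Suppose that $t>0$.

For $i=b_j$, Step 3, (4) and (5) give
$$\mu[h]\ge t\Big(-c(\alpha_0)+\sum_{k=1}^rc(\alpha_k)+c(\beta_j)\Big)=-trg_{b_j}\ge-g_{b_j}.$$
For $i=p$, the ordering of the variables gives $c(\alpha_*)\le c(\alpha_2)$, and $c(\beta_1)\le c(\beta_j)$ for $0\le j\le r$. Hence Step 3 and (4) give
$$\mu[h]\ge t\Big(-c(\alpha_0)+\sum_{\substack{1\le k\le r\\k\ne2}}c(\alpha_k)+c(\alpha_*)+c(\beta_1)\Big)=-trg_p\ge-g_p.$$

To attain these bounds, represent each member of $\Omega$ with $x_p=0$. Then $\alpha_0=\mathbf 0$, and for $1\le j,k\le r$ the supports of $\alpha_k$, $\alpha_*$ and $\beta_j$ are
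$$\{a_k\},\qquad\{a_2,b_1\},\qquad\{q,b_1,\dots,b_r\}\setminus\{b_j\}.$$
At the root $b_j$, apply Lemma 4 to $\alpha_1,\dots,\alpha_r,\beta_j$. At the root $p$, apply it to $\alpha_1,\alpha_*,\alpha_3,\dots,\alpha_r,\beta_1$. In both cases the $r+1$ supports are disjoint and avoid the root. The resulting $\mu$ has $\mu[P_\Omega]=0$ and $\mu[h]=-g_i$. ∎

### 7.3 Proofs for §5: The impact of rerooting

**Proof of Theorem 10.** By Lemma 5, for the existence claims we may assume that $|W|=r+2$.

*Case 1: $r$ is even.* Apply Proposition 6.

*Case 2: $r\ge5$ is odd.* Given $r+2$ nonnegative numbers $g_j$, put
$$L=\sum_jg_j-r\min_jg_j,\qquad c_j=r(L-g_j).\tag{6}$$
Each $c_j$ is nonnegative, since $\sum_{k\ne j}g_k\ge(r+1)\min_kg_k$. Moreover,
$$\frac1r\sum_{j\ne i}c_j-\max_jc_j=(r+1)L-\sum_jg_j+g_i-r\big(L-\min_jg_j\big)=g_i.$$
Proposition 7 now gives a model of order at most four with profile $g$.

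*Case 3: $r=3$.* Admissible energies are pairwise. We recall why their profiles are constant [2; 8]. The cut and semimetric polytopes on four points coincide [2]. Equivalently, consistent flip-invariant laws on the triples of a 4-set extend to a flip-invariant law on that set. Distinct 4-sets share at most three variables, so extensions chosen separately are consistent. Therefore
$$\widetilde{\mathbb L}_4=\widetilde{\mathbb L}_4^i=\widetilde{\mathbb L}_3\quad\text{for all }i.\tag{7}$$

To obtain a positive gap, take $f=(\sum_{j=0}^4\sigma_j)^2$, whose minimum is 1. The uniform laws on spin vectors with sum zero, one on each 4-set, are consistent and have pair correlations $-1/3$. They give $\mu[f]=5-20/3<1$. Scaling $f$ yields every nonnegative constant profile. ∎

**Proof of Theorem 11.** Part 1 follows from Propositions 6 and 9, together with Lemma 5. For even $r$, it implies parts 2 and 3. For odd $r\ge5$, use the pairwise version of Proposition 7, with $c_0=0$.

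For part 2, select $r+2$ of the prescribed numbers, including a smallest and a largest. Define $c_1,\dots,c_{r+2}$ from them by (6). By (1), the leaves have the selected gaps, and Lemma 5 supplies the others.

For part 3, take $r+1$ leaves with $c_1=\dots=c_{r+1}=r$. By (1), the profile is $(1,0,\dots,0)$. Lemma 5 adds any number of further zeros. ∎

**Proof of Corollary 12.** The two equalities are (7). For every $k\ge2$ and every root $i$, the definitions give
$$\widetilde{\mathbb L}_{k+1}\subseteq\widetilde{\mathbb L}^i_{k+1}\subseteq\widetilde{\mathbb L}_k.$$
If $k\ne3$ and $n\ge k+1$, then part 3 of Theorem 11, with the variables relabeled, shows that $\widetilde{\mathbb L}^i_{k+1}\not\subseteq\widetilde{\mathbb L}^j_{k+1}$ whenever $i\ne j$.

For $r\ne2$, take $k=r+1$. Some point of $\widetilde{\mathbb L}^1_{r+2}\subseteq\widetilde{\mathbb L}_{r+1}$ lies outside $\widetilde{\mathbb L}^0_{r+2}$, so the first inclusion is strict. For $r\ne3$, take $k=r$. Some point of $\widetilde{\mathbb L}^0_{r+1}$ lies outside $\widetilde{\mathbb L}^1_{r+1}\supseteq\widetilde{\mathbb L}_{r+1}$, so the second is strict. ∎

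**Proof of Theorem 13.** An invariant law on a set $U\ni i$ corresponds to an arbitrary law of $(x_i^{-1}x_w)_{w\in U\setminus\{i\}}$. So $\mathcal Q_r^i$ again describes $\mathbb L_r$ for $M_i$. Lemmas 3-5 hold with the same proofs, reading the identity for the label 0 and averaging over left translations in place of flips. We may therefore assume that $|W|=r+2$.

Choose non-identity labels $\gamma_j$. Let $e_j$ have label $\gamma_j$ at $j$, and the identity elsewhere. The proof of (1) uses only two properties of the penalty:

- It vanishes at the constant configurations and at every $e_j$.
- If its summands within a 4-set vanish, then three values in that set agree.

Given such a penalty, (1) and (6) realize every profile for $r\ge3$.

*Case 1: $r\ge4$.* The penalty $P_4$ has both properties for any choice of the $\gamma_j$.

*Case 2: $r=3$.* Here $|W|=5$. If some $\gamma\in\Gamma$ has $\gamma\ne\gamma^{-1}$, take all $\gamma_j=\gamma$. Otherwise, choose two distinct non-identity elements, and use one of them three times and the other twice.

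Let the penalty count the triples on which $x$ is neither constant nor a left translate of the restriction of some $e_j$. It has the first property. If its summands vanish within a 4-set, then that set carries at most two values. Suppose that it splits as $x_a=x_b\ne x_c=x_d$. Its four triples force
$$\gamma_c=\gamma_d=x_a^{-1}x_c,\qquad\gamma_a=\gamma_b=(x_a^{-1}x_c)^{-1}.$$
Under the first choice of labels, this gives $\gamma=\gamma^{-1}$. Under the second, it makes four of the $\gamma_j$ equal. Both are impossible, so the second property holds.

*Case 3: $r=2$.* For a non-identity $\gamma$, take
$$f=\mathbb 1[x_1\ne x_2]+\mathbb 1[x_2\ne x_3]+\mathbb 1[x_3\ne x_1\gamma],$$
whose minimum is 1. At the roots $1,2,3$, the set $\{1,2,3\}$ is a cluster, so the gap is zero. At the root 0, give each of the three pairs the uniform law on the assignments where its term vanishes, and let $x_0$ be uniform and independent. These laws are invariant and consistent, and they give $\mu[f]=0$. The profile is $(1,0,0,0)$. ∎
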